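\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tl}{\tilde\lambda}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}

\title{The optimal worst-case rate of condensed pole interpolation\\
for families of coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ritz approximation of the eigenvalues in $(0,\Lambda]$ is considered for
families of symmetric positive definite pencils that share an exterior system.
The condensed pole interpolation (CPI) method represents this system by its
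eigenvectors below $\gamma\Lambda$ and by resolvent samples at $N$ points. For
explicit points and every $\gamma>1$, the relative error of each eigenvalue in
$(0,\Lambda]$ is shown to be at most $\varepsilon_N/(1-\varepsilon_N)$, where
$\varepsilon_N<\min\{1,16q^{2N-1}\}$ and $q$ is the elliptic nome of the modulus
$\gamma^{-1/2}$. The bound needs no spectral gap and contains no
problem-dependent constant. Conversely, in the worst case over families, no
exterior subspace within the same dimension budget achieves an error below
$(1-1/\gamma)\varepsilon_N$. The worst-case error of CPI is also found to leading
order for arbitrary points in $[0,\Lambda]$. With suitably corrected points, CPI
is asymptotically optimal up to a factor smaller than $2$ for each fixed
$\gamma>1$, and smaller than $1.03$ if $\gamma\ge2$.
\end{abstract}

\section{Introduction}

Modal computations must often be repeated while only one part of a structure is
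being modified. A vocal tract that moves inside a fixed MRI head coil is the
motivating example in \cite{HMO}. Ordering the unknowns of the varying
\emph{interior system} before those of the fixed \emph{exterior system} gives
eigenvalue problems $A\vec x=\lambda M\vec x$ of the form
\begin{equation}\label{eq:problem}
\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\vec x_1\\ \vec x_2\end{bmatrix}
=\lambda
\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}
\begin{bmatrix}\vec x_1\\ \vec x_2\end{bmatrix}
\end{equation}
with symmetric positive definite $A$ and $M$. One would like to reduce the
exterior system once, so that the eigenvalues in $(0,\Lambda]$ are accurate
whichever interior system is attached.

Hannukainen, Malinen, and Ojalammi \cite{HMO} introduced \emph{condensed pole
interpolation} (CPI) for this task. The method keeps the $K$ exterior
eigenvectors below a cut-off $\tL=\gamma\Lambda$ and adds samples of the
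exterior resolvent at $N$ points. The resulting subspace has dimension at most
$K+Nn_\Gamma$, where $n_\Gamma$ is the rank of $[M_{21}\ A_{21}]$. Their main
theorem \cite[Section~4]{HMO} concerns Chebyshev points and a simple eigenvalue
$\lambda<\Lambda$ that satisfies a spectral gap condition. It provides a Ritz
value $\tl$ such that
\begin{equation}\label{eq:old}
\frac{|\lambda-\tl|}{\lambda}\le
C_M\,C(\lambda)\,\Lambda\,(4\gamma)^3\bigl(4(\gamma-1)\bigr)^{-2N-2}.
\end{equation}
A version for multiple eigenvalues is indicated there as well. The constant
$C_M$ depends on $M$, and $C(\lambda)$ depends on the exact and the approximate
spectra, so both vary with the interior system. The bound decays only if
$\gamma>5/4$.

In this article, Eq.~\eqref{eq:old} is replaced by an estimate that is uniform
over all problems \eqref{eq:problem} and has the best possible rate. Let $q$ be
the elliptic nome of the modulus $\gamma^{-1/2}$. For explicit interpolation
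points, every $\gamma>1$, and every $N\ge1$, Theorem~\ref{th:main} gives
\begin{equation}\label{eq:new}
\lambda_j\le\tl_j\le\frac{\lambda_j}{1-\varepsilon_N}
\quad\text{whenever }\lambda_j\le\Lambda,
\qquad \varepsilon_N<\min\{1,16q^{2N-1}\},
\end{equation}
where eigenvalues and Ritz values are counted with multiplicity. Because
$q<1/(16(\gamma-1))$, the convergence factor per point is more than $16$ times
smaller than in Eq.~\eqref{eq:old}. Theorem~\ref{th:minimax} shows that
exterior subspaces of dimension below $K+(N+1)n_\Gamma$ cannot guarantee a
relative error below $(1-1/\gamma)\varepsilon_N$ for all families, even if they
are tailored to the exterior system. For fixed $\gamma$ and $N\to\infty$, the
least worst-case error of CPI with points chosen in advance in $[0,\Lambda]$ is
\[
(64+o(1))\sqrt{\gamma-1}\;q^{2N-1/2},
\]
and arbitrary subspaces of the above dimension gain asymptotically at most the
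factor $1+(\sqrt\gamma+\sqrt{\gamma-1})^{-4}<2$
(Theorem~\ref{th:asymptotic}). All results refer to exact arithmetic and to CPI
without the optional SVD truncation of \cite{HMO}.

Several related eigensolvers have been analysed. The partition of unity version
of CPI \cite{HMO2} retains the gap condition and the factor $4(\gamma-1)$; see
Proposition~2.1 and Lemma~3.7 there. Series expansions of the resolvent are
used in rational filtering domain decomposition \cite{KXS} and in higher-order
Craig--Bampton methods, for which \cite{KB} gives an error estimator that is a
lower bound. For component mode synthesis, Elssel and Voss \cite{EV} proved the
gap-free bound $(\tl_j-\lambda_j)/\lambda_j\le\lambda_j/(\tL-\lambda_j)$. This
is essentially the case $N=1$ of Lemma~\ref{lem:phi} below, and we follow their
idea of applying the min-max principle to a condensed problem.

Our tools from rational approximation are also well established. Elliptic
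points go back to Zolotarev (see \cite{Akh}), and $q^{2N}$ is Gonchar's rate
for rational approximation of Markov functions \cite{Gon}. Blaschke products
and Zolotarev points appear in the analysis of rational Krylov methods
\cite{BR,KDZ,MR}. The closest result is that of Beckermann, Bisch, and Luce
\cite{BBL} on the relative interpolation error for scalar Markov functions;
the polynomial $p$ and the function $\phi$ of Section~\ref{sec:elliptic} are
odd-degree counterparts of those leading to their Eq.~(2.7). Those works
estimate functions and matrix functions. The contribution here consists of the
uniform eigenvalue bounds, their leading constants, and the lower bound for all
exterior subspaces.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:method}
recalls CPI and reduces its error to a scalar problem, and
Section~\ref{sec:upper} derives the upper bounds. Lower bounds are the topic of
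Section~\ref{sec:lower}. The interpolation points are optimised in
Section~\ref{sec:optimisation}, and the cost is discussed in
Section~\ref{sec:cost}.

\section{Background}\label{sec:background}

Throughout, $A,M\in\R^{n\times n}$ are symmetric positive definite and split as
in Eq.~\eqref{eq:problem}, with $n=n_1+n_2$. A \emph{family} $\mathcal F$
consists of all such pairs, with any $n_1$, that have prescribed $A_{22}$,
$M_{22}$, $\range(A_{21})$, and $\range(M_{21})$. We write
\[
\mathcal R:=\range[M_{21}\ A_{21}],\qquad n_\Gamma:=\dim\mathcal R,\qquad
\tL:=\gamma\Lambda\quad\text{with }\gamma>1,
\]
and $K$ is the number of eigenvalues of $(A_{22},M_{22})$ in $(0,\tL)$.
Dividing $A$ by $\tL$ leaves relative errors unchanged. Theorems are stated for
general $\tL$, but \emph{all lemmas and proofs use the scaling $\tL=1$,
$\Lambda=1/\gamma$}.

\subsection{Subspace methods}

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $(A,M)$. An
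\emph{exterior subspace} $V_2\subset\R^{n_2}$ defines the method subspace
$V=\R^{n_1}\times V_2$ and the Ritz values
\begin{equation}\label{eq:minmax}
\tl_j=\min_{\substack{X\subset V\\ \dim X=j}}\ \max_{\vec x\in X\setminus\{0\}}
\frac{\vec x^TA\vec x}{\vec x^TM\vec x}\ \ge\ \lambda_j,
\end{equation}
with $\tl_j:=\infty$ for $j>\dim V$. The error of $V_2$ on a family, and the
least error that can be guaranteed with dimension $d$, are
\[
\err(\mathcal F,V_2):=\sup_{\substack{(A,M)\in\mathcal F\\ j:\ \lambda_j\le\Lambda}}
\frac{\tl_j-\lambda_j}{\lambda_j},\qquad
\mathcal E_d:=\sup_{\mathcal F}\ \inf_{\dim V_2\le d}\err(\mathcal F,V_2).
\]
The last supremum is over all families with given $K\ge0$ and $n_\Gamma\ge1$.
The subspace in the definition of $\mathcal E_d$ may depend on the family in
any way.

\subsection{Elliptic functions}

We need some classical formulas \cite[Chapters~21--22]{WW}. For a modulus
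$\kappa\in(0,1)$, let $\kappa'=\sqrt{1-\kappa^2}$, let
$\mathsf K=\mathsf K(\kappa)$ be the complete elliptic integral of the first
kind, and let $q=\exp(-\pi\mathsf K(\kappa')/\mathsf K(\kappa))$ be the nome.
The modulus $\kappa=\kappa(q)$ satisfies
\begin{equation}\label{eq:nome}
\kappa^2=16q\prod_{l\ge1}\Bigl(\frac{1+q^{2l}}{1+q^{2l-1}}\Bigr)^8
<16q<16q\prod_{l\ge1}\Bigl(\frac{1+q^{2l}}{1-q^{2l-1}}\Bigr)^8
=\frac{\kappa^2}{\kappa'^2}.
\end{equation}
For real $\theta$ and $u=\mathsf K\theta/\pi$, Jacobi's product for $\sn$ and
the half-argument formula give
\begin{align}
S_q(\theta)&:=\kappa^2\sn^2u=\kappa q^{1/2}\,|1-e^{\ii\theta}|^2
\prod_{l\ge1}\left|\frac{1-q^{2l}e^{\ii\theta}}{1-q^{2l-1}e^{\ii\theta}}\right|^4,
\label{eq:S}\\
T_q(\theta)&:=\frac{1-\dn u}{1+\dn u}
=\frac{S_q(\frac\theta2)S_q(\frac\theta2+\pi)}{\kappa^2}
=q\,|1-e^{\ii\theta}|^2
\prod_{l\ge1}\left|\frac{1-q^{4l}e^{\ii\theta}}{1-q^{4l-2}e^{\ii\theta}}\right|^4.
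\label{eq:T}
\end{align}
The function $S_q=1-\dn^2u=4T_q/(1+T_q)^2$ increases from $0$ to $\kappa^2$ on
$[0,\pi]$. Further, $\dn u\,\dn(\mathsf K-u)=\kappa'$, and the addition formula
\[
(1\pm\dn(u+v))(1\pm\dn(u-v))=\frac{(\dn u\pm\dn v)^2}{1-\kappa^2\sn^2u\,\sn^2v}
\]
implies
\begin{equation}\label{eq:addition}
T_q(\theta-t)\,T_q(\theta+t)=\Bigl(\frac{\dn v-\dn u}{\dn v+\dn u}\Bigr)^2
\quad\text{for }v=\mathsf Kt/\pi.
\end{equation}
From now on $\kappa=\gamma^{-1/2}$ and $q$ is its nome, so that
$1/(16\gamma)<q<1/(16(\gamma-1))$ by Eq.~\eqref{eq:nome}. We set
\begin{equation}\label{eq:eps}
m:=2N-1,\qquad \varepsilon_N:=\kappa(q^m)^2<\min\{1,16q^m\},\qquad
r:=\frac{1-\kappa'}{1+\kappa'}=\frac1{(\sqrt\gamma+\sqrt{\gamma-1})^{2}}.
\end{equation}

\section{Condensed pole interpolation method}\label{sec:method}

\subsection{The exterior subspace}

Let $(\mu_k,\vec v_k)$ be the eigenpairs of $(A_{22},M_{22})$ with
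$M_{22}$-orthonormal eigenvectors, and let $P$ be the $M_{22}$-orthogonal
projection onto the span of those with $\mu_k<\tL$. For interpolation points
$0\le\xi_1<\dots<\xi_N\le\Lambda$, the CPI subspace of \cite{HMO} is
\begin{equation}\label{eq:V2}
V_2=\range(P)+\sum_{i=1}^Nf_{\tL}(\xi_i)\mathcal R,\qquad
f_{\tL}(\xi):=\sum_{\mu_k\ge\tL}\frac{\vec v_k\vec v_k^T}{\mu_k-\xi}.
\end{equation}
Here $f_{\tL}(\xi)=(I-P)(A_{22}-\xi M_{22})^{-1}$ whenever the inverse exists.
The subspace is the same for all members of a family, and
$\dim V_2\le K+Nn_\Gamma$. We write $\omega(z):=\prod_{i=1}^N(z-\xi_i)$.

\subsection{Error estimate based on rational interpolation}

The proof of Eq.~\eqref{eq:old} combines the samples with Lagrange weights to
approximate one eigenvector. We allow any weights whose sum is one, and we
construct a trial space of dimension $j$.

\begin{lemma}\label{lem:scalar}
Let $\lambda=\lambda_j\le\Lambda$, and let $R=p/\omega$, where $p$ is a real
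polynomial of degree at most $N-1$ with $p(\lambda)=\omega(\lambda)$. If $t\ge0$
and
\begin{equation}\label{eq:scalar}
(\mu-\lambda)R(\mu)^2\le t\,(1-R(\mu))^2\quad\text{for all }\mu\ge1,
\end{equation}
then the CPI Ritz values satisfy $\tl_j\le\lambda_j+t$.
\end{lemma}

\begin{proof}
All sums over $k$ are restricted to $\mu_k\ge1$. Let $H$ be the span of the
corresponding vectors $\vec e_k=(0,\vec v_k)$, and let $Y$ be its $M$-orthogonal
complement in $\R^n$. For $\vec y\in Y$ and a function $h$ on $[1,\infty)$,
define
\[
\alpha_k:=\vec e_k^TA\vec y,\qquad
E_h\vec y:=\vec y-\sum_kh(\mu_k)\alpha_k\vec e_k.
\]
The linear map $E_h$ is injective on $Y$.

Suppose first that $h(\mu)=(\mu-\xi_i)^{-1}$. Then $\vec u=E_h\vec y$ satisfies
$\vec e_k^T(A-\xi_iM)\vec u=0$, which in block form reads
$(\mu_k-\xi_i)\vec v_k^TM_{22}\vec u_2=\vec v_k^T(\xi_iM_{21}-A_{21})\vec u_1$.
Hence $(I-P)\vec u_2=f_{\tL}(\xi_i)(\xi_iM_{21}-A_{21})\vec u_1$ and
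$\vec u\in V$. Now take
\[
h(\mu):=\frac{1-R(\mu)}{\mu-\lambda}.
\]
This is a monic polynomial of degree $N-1$ divided by $\omega$. It is therefore
a combination of the functions $(\mu-\xi_i)^{-1}$ with coefficients of sum one,
and so $E_hY\subset V$.

Since $A-\lambda M$ is positive definite on $H$, we may define
\[
s(\vec y):=\min_{\vec x\in\vec y+H}\vec x^T(A-\lambda M)\vec x
=\vec y^T(A-\lambda M)\vec y-\sum_k\frac{\alpha_k^2}{\mu_k-\lambda}.
\]
For $\vec u=E_h\vec y$, completing the square gives
\[
\vec u^T(A-\lambda M)\vec u=s(\vec y)+\sum_k\alpha_k^2\frac{R(\mu_k)^2}{\mu_k-\lambda},
\qquad
\vec u^TM\vec u=\vec y^TM\vec y+\sum_k\alpha_k^2\frac{(1-R(\mu_k))^2}{(\mu_k-\lambda)^2}.
\]
Thus $\vec u^T(A-\lambda M)\vec u\le s(\vec y)+t\,\vec u^TM\vec u$ by
Eq.~\eqref{eq:scalar}.

The form $A-\lambda M$ is nonpositive on the span of the first $j$ eigenvectors
of $(A,M)$. This span meets $H$ only in $0$, so its projection $Y_j$ onto $Y$
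along $H$ has dimension $j$. Moreover, $s\le0$ on $Y_j$. The claim follows by
taking $X=E_hY_j$ in Eq.~\eqref{eq:minmax}.
\end{proof}

\section{Bounds for the eigenvalue error}\label{sec:upper}

It remains to choose $R$. Introduce
\[
w=w(z):=\sqrt{1-z/\tL},\qquad w_i:=w(\xi_i),\qquad
B(w):=\prod_{i=1}^N\frac{w_i-w}{w_i+w},\qquad \beta(z):=|B(w(z))|.
\]
The interval $[0,\Lambda]$ corresponds to $w\in[\kappa',1]$, and $[\tL,\infty)$
corresponds to $w=\ii y$ with $y\ge0$. The function $B$ is a Blaschke product
for the right half-plane, and $B(-w)=1/B(w)$. Estimating each factor gives
\begin{equation}\label{eq:rN}
\beta(z)\le r^N\quad\text{for }z\in[0,\Lambda].
\end{equation}

\subsection{Arbitrary interpolation points}

\begin{lemma}\label{lem:R}
Let $\lambda\in(0,\Lambda]$ and $\beta=\beta(\lambda)>0$. Write
$w_0=w(\lambda)$ and $\delta_\pm=4\beta/(1\mp\beta)^2$. There is a real
polynomial $p$ of degree at most $N-1$ such that $R=p/\omega$ satisfies
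$R(\lambda)=1$ and
\[
\sqrt{\mu-\lambda}\,|R(\mu)|\le w_0\delta_+\quad\text{for all }\mu\ge1.
\]
Moreover, $R$ alternates in sign at some $N$ points of $[1,\infty)$, at each of
which $\sqrt{\mu-\lambda}\,|R(\mu)|\ge w_0\delta_-$.
\end{lemma}

\begin{proof}
Let
\[
G(w):=\frac{B(w)-B(w_0)}{w_0-w},\qquad \Phi(w):=G(w)+G(-w).
\]
The rational function $G$ vanishes at infinity and has only the simple poles
$-w_i$. Hence $\Phi$ is a real combination of the functions
$(w_i^2-w^2)^{-1}=(z-\xi_i)^{-1}$. We have
\[
\Phi(w_0)=\frac{1/B(w_0)-B(w_0)}{2w_0}-B'(w_0),
\]
and $2w_0|B'(w_0)|\le1-\beta^2$ by the Schwarz--Pick lemma. Therefore
\begin{equation}\label{eq:Phi0}
\frac{(1-\beta^2)(1-\beta)}{2w_0\beta}\le|\Phi(w_0)|\le
\frac{(1-\beta^2)(1+\beta)}{2w_0\beta},
\end{equation}
and $R(z):=\Phi(w(z))/\Phi(w_0)$ has the required form.

For $\mu=1+y^2$ we have $|B(\ii y)|=1$ and $|w_0-\ii y|^2=\mu-\lambda$, so that
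\begin{equation}\label{eq:G}
\Phi(\ii y)=2\operatorname{Re}G(\ii y),\qquad
1-\beta\le\sqrt{\mu-\lambda}\,|G(\ii y)|\le1+\beta.
\end{equation}
Together with Eq.~\eqref{eq:Phi0}, this gives the upper bound. Next, write
\[
G(\ii y)=B(\ii y)\cdot\Bigl(1-\frac{B(w_0)}{B(\ii y)}\Bigr)\cdot\frac1{w_0-\ii y}.
\]
The middle factor stays in the right half-plane. The continuous arguments of
the three factors start from $0$ at $y=0$ and tend to $-N\pi$, $0$, and $\pi/2$
as $y\to\infty$. Thus $\arg G(\ii y)$ takes the values
$0,-\pi,\dots,-(N-1)\pi$ at increasing values of $y$. At these points
$\Phi=\pm2|G|$ with alternating signs, and
Eqs.~\eqref{eq:Phi0}--\eqref{eq:G} give the lower bound.
\end{proof}

\begin{theorem}\label{th:any}
Let $\gamma>1$, and let $V_2$ be given by Eq.~\eqref{eq:V2} with any distinct
points in $[0,\Lambda]$. If $\lambda_j\le\Lambda$ and
$\beta=\beta(\lambda_j)<3-2\sqrt2$, then
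\[
0\le\tl_j-\lambda_j\le\frac{16\,(\tL-\lambda_j)\,\beta^2}{(1-6\beta+\beta^2)^2}.
\]
\end{theorem}

\begin{proof}
If $\beta=0$, use Lemma~\ref{lem:scalar} with $p=0$ and $t=0$. Otherwise take
$R$ from Lemma~\ref{lem:R}. Since $\mu-\lambda_j\ge w_0^2$, we have
$|R|\le\delta_+<1$ on $[1,\infty)$. Hence Eq.~\eqref{eq:scalar} holds with
$t=w_0^2\delta_+^2/(1-\delta_+)^2$, which is the stated bound.
\end{proof}

By Eq.~\eqref{eq:rN}, the absolute error of CPI thus decays exponentially for
every $\gamma>1$ and every choice of points. As $r<1/(4(\gamma-1))$, any choice
already gives a better rate than Eq.~\eqref{eq:old}. For the Chebyshev points
of \cite{HMO} we have $|\omega|\le2(\Lambda/4)^N$ on $[0,\Lambda]$, whence
\[
\beta(z)=\frac{|\omega(z)|}{\tL^N\prod_i(w_i+w)^2}\le\frac{2}{(16(\gamma-1))^{N}}.
\]
So the base $4(\gamma-1)$ in Eq.~\eqref{eq:old} improves to $16(\gamma-1)$
without any change to the method.

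\subsection{Elliptic interpolation points}\label{sec:elliptic}

A uniform bound for the \emph{relative} error requires $\xi_1=0$, as
Theorem~\ref{th:sharp} will show. For such points, define on $[0,\Lambda]$
\begin{equation}\label{eq:b}
b(z):=\frac{U(-w)}{U(w)},\qquad \phi(z):=\frac{4b(z)}{(1+b(z))^2},
\qquad\text{where } U(w):=(1+w)\prod_{i=2}^N(w_i+w)^2.
\end{equation}
Both $b$ and $\phi$ take values in $[0,1)$, and $\beta^2=b\,(1-w)/(1+w)$.

\begin{lemma}\label{lem:p}
Let $\xi_1=0$. Then $p(z):=\frac12(U(w)+U(-w))$ is a polynomial in $z$ of
degree at most $N-1$. It is positive on $[0,\Lambda]$, and
\[
\phi(z)=\frac{\omega(z)^2}{z\,p(z)^2}\quad\text{on }(0,\Lambda],\qquad
\mu\,p(\mu)^2\le\omega(\mu)^2\quad\text{on }[1,\infty).
\]
Equality holds at $N$ points $1=\mu_1<\dots<\mu_N$, which satisfy
$(-1)^{k-1}p(\mu_k)>0$ and
\begin{equation}\label{eq:g}
\frac{p(z)}{\prod_{k=1}^N(\mu_k-z)}=\frac1w\cdot\frac{1+b(z)}{1-b(z)}
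\quad\text{on }[0,\Lambda].
\end{equation}
\end{lemma}

\noindent The points $\mu_k$ will serve as exterior eigenvalues in
Section~\ref{sec:lower}.

\begin{proof}
The polynomial $U$ has degree $2N-1$ and positive coefficients, and $p$ is its
even part. The formula for $\phi$ follows from $U(w)U(-w)=\omega(z)^2/z$. For
$\mu=1+y^2$ we get $p(\mu)=\operatorname{Re}U(\ii y)$ and
$\omega(\mu)^2/\mu=|U(\ii y)|^2$, which proves the inequality. The argument of
$U(\ii y)$ increases from $0$ to $(N-\frac12)\pi$, and we let $\mu_k$ be the
point where it equals $(k-1)\pi$. Finally, $\frac w2(U(w)-U(-w))$ is a monic
polynomial of degree $N$ in $w^2=1-z$ that vanishes at each $\mu_k$. It
therefore equals $\prod_k(\mu_k-z)$, and Eq.~\eqref{eq:g} follows.
\end{proof}

\begin{lemma}\label{lem:phi}
If $\xi_1=0$ and $\lambda_j\le\Lambda$, then the CPI Ritz values satisfy
$\tl_j\le\lambda_j/(1-\phi(\lambda_j))$.
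\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$ and $\phi=\phi(\lambda)$. With $p$ from
Lemma~\ref{lem:p}, let $R(\mu)=\omega(\lambda)p(\mu)/(p(\lambda)\omega(\mu))$.
For $\mu\ge1$ and $a=\sqrt{\lambda/\mu}$, that lemma gives
$|R(\mu)|\le a\sqrt\phi$. Hence
\[
(\mu-\lambda)R(\mu)^2\le\lambda(1-a^2)\phi,\qquad
(1-R(\mu))^2\ge(1-a\sqrt\phi)^2\ge(1-a^2)(1-\phi).
\]
So Lemma~\ref{lem:scalar} applies with $t=\lambda\phi/(1-\phi)$.
\end{proof}

The first main result is obtained by making $\phi$ equioscillate.

\begin{theorem}\label{th:main}
Let $\gamma>1$ and $N\ge1$, and let $V_2$ be given by Eq.~\eqref{eq:V2} with
\begin{equation}\label{eq:points}
\xi_i=\Lambda\sn^2\Bigl(\frac{2(i-1)\mathsf K}{2N-1},\,\gamma^{-1/2}\Bigr),
\qquad i=1,\dots,N.
\end{equation}
Then, for all symmetric positive definite $A,M$ and every $j$ with
$\lambda_j\le\Lambda$,
\[
0\le\frac{\tl_j-\lambda_j}{\lambda_j}\le\frac{\varepsilon_N}{1-\varepsilon_N},
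\]
where $\varepsilon_N<\min\{1,16q^{2N-1}\}$ is defined in Eq.~\eqref{eq:eps}.
\end{theorem}

\noindent In particular, each computed Ritz value $\tl_j\le\Lambda$ yields the
enclosure $(1-\varepsilon_N)\tl_j\le\lambda_j\le\tl_j$.

\begin{proof}
Parametrise $[0,\Lambda]$ by $z=S_q(\theta)$ with $\theta\in[0,\pi]$, so that
$w=\dn(\mathsf K\theta/\pi)$. Any points with $\xi_1=0$ can be written as
$\xi_i=S_q(\theta_{i-1})$ with $\theta_0=0$. Setting $\theta_{-l}=-\theta_l$,
Eqs.~\eqref{eq:addition} and \eqref{eq:b} give
\begin{equation}\label{eq:bprod}
b(S_q(\theta))=\prod_{|l|<N}T_q(\theta-\theta_l).
\end{equation}
The points \eqref{eq:points} correspond to $\theta_l=2\pi l/m$. For these,
$\prod_l(1-ae^{\ii(\theta-\theta_l)})=1-a^me^{\ii m\theta}$ for every $a$, so
the product \eqref{eq:bprod} equals $T_{q^m}(m\theta)$ by Eq.~\eqref{eq:T}.
Consequently,
\begin{equation}\label{eq:equi}
\phi(S_q(\theta))=S_{q^m}(m\theta)\le\varepsilon_N,
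\end{equation}
with equality at $\theta=(2l-1)\pi/m$ for $l=1,\dots,N$. Now apply
Lemma~\ref{lem:phi}.
\end{proof}

\section{Limits of dimension reduction}\label{sec:lower}

We next show that Theorem~\ref{th:any} is exact to leading order and that no
other exterior subspace improves the rate of Theorem~\ref{th:main}. The same
construction serves both purposes.

\subsection{Model problems}\label{sec:model}

Fix the points $\xi_i$. Let $1\le\mu_1<\dots<\mu_N$, and let $p$ be a real
polynomial of degree at most $N-1$ with $(-1)^{k-1}p(\mu_k)>0$. With
$\chi(z):=\prod_{k=1}^N(\mu_k-z)$, we have the partial fraction expansions
\begin{equation}\label{eq:fg}
g(z):=\frac{p(z)}{\chi(z)}=\sum_{k=1}^N\frac{\nu_k^2}{\mu_k-z},\qquad
f(z):=\frac{\omega(z)}{\chi(z)}=(-1)^N+\sum_{k=1}^N\frac{c_k\nu_k}{\mu_k-z}.
\end{equation}
Here $\nu_k>0$ exists by the sign condition on $p$, and
$c_k=\nu_k\omega(\mu_k)/p(\mu_k)$.

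For a large parameter $L$, add one stiff mode by setting $\mu_0=L^4$ and
$c_0=L^3$. Let $D=\diag(\mu_0,\dots,\mu_N)$ and $\vec c=(c_0,\dots,c_N)^T$. For
$\lambda\in(0,\Lambda]$, put $\vec e=(D-\lambda I)^{-1}\vec c$ and
\begin{equation}\label{eq:model}
A=\begin{bmatrix}L^{-2}\lambda+\vec c^T\vec e&\vec c^T\\ \vec c&D\end{bmatrix},
\qquad M=\begin{bmatrix}L^{-2}&0\\0&I\end{bmatrix}.
\end{equation}
Only the scalar block $A_{11}$ depends on $\lambda$. Since
\begin{equation}\label{eq:square}
\vec x^T(A-\lambda M)\vec x=(\vec x_2+x_1\vec e)^T(D-\lambda I)(\vec x_2+x_1\vec e),
\end{equation}
the matrix $A$ is positive definite and $\lambda_1=\lambda$. By interlacing,
all other eigenvalues are at least $1$. For
$\vec\eta=(\eta_0,\dots,\eta_N)$, define
\begin{equation}\label{eq:feta}
f_\eta(z):=\sum_{k=0}^N\frac{c_k\eta_k}{\mu_k-z},\qquad
g_\eta(z):=\sum_{k=0}^N\frac{|\eta_k|^2}{\mu_k-z}.
\end{equation}

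\subsection{Lower bound for CPI}

\begin{theorem}\label{th:sharp}
Let $\gamma>1$, let the points $\xi_i\in[0,\Lambda]$ be distinct, and let
$\lambda\in(0,\Lambda]$ and $\beta=\beta(\lambda)$. Then CPI satisfies
\[
\sup\,(\tl_1-\lambda_1)\ge\frac{16\,(\tL-\lambda)\,\beta^2}{(1+6\beta+\beta^2)^2},
\]
where the supremum is over all problems \eqref{eq:problem} with
$\lambda_1=\lambda$, $n_1=n_\Gamma=1$, and $K=0$.
\end{theorem}

\begin{proof}
Assume $\beta>0$. Take $R$ from Lemma~\ref{lem:R}, let $\mu_1,\dots,\mu_N$ be
its alternation points, and use $p=\pm R\omega$, with the appropriate sign, in
the model problem. Then $|f(\lambda)|=g(\lambda)$ and
$\nu_k^2=c_k^2R(\mu_k)^2$, so that
\begin{equation}\label{eq:quot}
\frac{f(\lambda)^2}{g(\lambda)}=\sum_{k=1}^N\frac{c_k^2R(\mu_k)^2}{\mu_k-\lambda}
\ge w_0^2\delta_-^2\sum_{k=1}^N\frac{c_k^2}{(\mu_k-\lambda)^2}
=w_0^2\delta_-^2\lim_{L\to\infty}(L^{-2}+|\vec e|^2).
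\end{equation}
Define $\vec\eta$ by the partial fraction expansion of
$f_\eta(z)=f(z)/(1-z/\mu_0)$. As $f_\eta(\xi_i)=0$, this vector is orthogonal
to $V_2=\operatorname{span}_i\{(D-\xi_iI)^{-1}\vec c\}$. When $L\to\infty$, we
have $\eta_k\to\nu_k$ for $k\ge1$ and $\eta_0=Lf(\mu_0)=O(L)$. Hence
$f_\eta(\lambda)\to f(\lambda)$ and $g_\eta(\lambda)\to g(\lambda)$.

Let $\vec x\in V$ and $a:=(\vec x^T(A-\lambda M)\vec x)^{1/2}$.
Eq.~\eqref{eq:square} and the Cauchy--Schwarz inequality give
\[
|\vec x_2+x_1\vec e|\le a/w_0,\qquad
|x_1f_\eta(\lambda)|=|\vec\eta^T(\vec x_2+x_1\vec e)|\le a\,g_\eta(\lambda)^{1/2}.
\]
Writing $\vec x=x_1(1,-\vec e)+(0,\vec x_2+x_1\vec e)$ and using
Eq.~\eqref{eq:quot}, we obtain, uniformly in $\vec x$,
\[
(\vec x^TM\vec x)^{1/2}\le|x_1|(L^{-2}+|\vec e|^2)^{1/2}+\frac a{w_0}
\le\frac a{w_0}\Bigl(\frac1{\delta_-}+1+o(1)\Bigr).
\]
Thus $\liminf_{L\to\infty}(\tl_1-\lambda)\ge w_0^2\delta_-^2/(1+\delta_-)^2$,
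as claimed.
\end{proof}

By Theorems~\ref{th:any} and \ref{th:sharp}, the worst-case absolute error of
CPI at $\lambda$ is $16(\tL-\lambda)\beta^2(1+O(\beta))$ as $\beta\to0$, with an
absolute implied constant. If $\xi_1>0$, then $\beta(0)>0$, and the worst-case
relative error is unbounded as $\lambda\to0$.

\subsection{Lower bound for arbitrary exterior subspaces}

The next lemma compares an arbitrary subspace with a CPI subspace. Its last
step is an alternation argument of the kind used for $n$-widths of totally
positive kernels \cite{Pin}.

\begin{lemma}\label{lem:all}
Let $0=\xi_1<z_1<\xi_2<\dots<\xi_N<z_N\le\Lambda$, and let $g$ be the function
in Eq.~\eqref{eq:g}. If $d<K+(N+1)n_\Gamma$, then
\[
\mathcal E_d\ge\min_{1\le l\le N}\frac{\phi(z_l)}{1+z_l\,g'(z_l)/g(z_l)}.
\]
\end{lemma}

\begin{proof}
Use $p$ and $\mu_k$ from Lemma~\ref{lem:p} in Section~\ref{sec:model}. Then
$c_k^2=\mu_k\nu_k^2$ for $k\ge1$, and
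\begin{equation}\label{eq:ids}
\frac{f(z)^2}{g(z)}=z\,\phi(z)g(z),\qquad
\sum_{k=1}^N\frac{c_k^2}{(\mu_k-z)^2}=g(z)+zg'(z).
\end{equation}
The minimum in the claim lies in $(0,1)$. Fix a positive $\tau$ below it. Form
the direct sum of $n_\Gamma$ copies of Eq.~\eqref{eq:model}, all with the same
$\lambda$, and append $K$ uncoupled exterior modes with unit mass and
eigenvalue $\mu_*:=(1-\tau)z_1$. As $\lambda$ varies, these problems belong to
one family $\mathcal F$, which has the prescribed $K$ and $n_\Gamma$. Their
eigenvalues below $1$ are $\lambda$, repeated $n_\Gamma$ times, and $\mu_*$,
repeated $K$ times. We show that for large $L$, every $V_2$ of dimension at most
$d$ has $\err(\mathcal F,V_2)\ge\tau$.

Since $n_2=K+(N+1)n_\Gamma>d$, there is a nonzero vector
$(\eta_*,\eta_0,\dots,\eta_N)$ orthogonal to $V_2$, where $\eta_*\in\R^K$ and
$\eta_k\in\R^{n_\Gamma}$. Let $\hat{\vec\eta}\in\R^n$ be its extension by zero,
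and define $f_\eta$, now vector-valued, and $g_\eta$ by Eq.~\eqref{eq:feta}.

\emph{Step 1: a criterion.} For $\lambda<z<1$ with $z\ne\mu_*$, block inversion
gives
\[
\sigma:=\hat{\vec\eta}^T(A-zM)^{-1}\hat{\vec\eta}
=\frac{|\eta_*|^2}{\mu_*-z}+g_\eta(z)-\frac{|f_\eta(z)|^2}{s},
\]
where
\[
s:=(z-\lambda)\Bigl(L^{-2}+\sum_{k=0}^N\frac{c_k^2}{(\mu_k-z)(\mu_k-\lambda)}\Bigr)>0.
\]
Let $j$ be the number of eigenvalues below $z$. We claim that $\sigma\le0$
implies $\tl_j\ge z$. Otherwise $A-zM$ is negative definite on some
$X\subset V$ of dimension $j$. The nonzero vector $(A-zM)^{-1}\hat{\vec\eta}$
is $(A-zM)$-orthogonal to $X$, so it does not lie in $X$. Together with $X$ it
spans a space of dimension $j+1$ on which $A-zM$ is nonpositive. This
contradicts $\lambda_{j+1}>z$.

\emph{Step 2: the case $f_\eta(0)\ne0$.} Take $\lambda=z^2$ and let
$z\downarrow0$. Then $s\to0$ and $\sigma\to-\infty$. By Step~1, the relative
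error is at least $1/z-1$ for all small $z$, so
$\err(\mathcal F,V_2)=\infty$.

\emph{Step 3: the case $f_\eta(0)=0$.} We take $z=z_l$ for a suitable $l$, and
$\lambda=(1-\tau)z\ge\mu_*$. Then $j=K+n_\Gamma$ and $\lambda_j=\lambda$, so by
Step~1 it suffices to show $\sigma\le0$. The condition $f_\eta(0)=0$ reads
$\eta_0=-L\sum_{k\ge1}c_k\eta_k/\mu_k$. If $\eta_1=\dots=\eta_N=0$, then
$\eta_0=0$ and $\sigma<0$ for any $l$. Otherwise normalise
$\sum_{k\ge1}|\eta_k|^2=1$. Then $\eta_0=O(L)$, and, uniformly in $\eta$ and
$z\in[0,\Lambda]$,
\begin{equation}\label{eq:limit}
f_\eta(z)=f_\eta(z)-f_\eta(0)=F(z)+O(L^{-4}),\qquad
g_\eta(z)=\sum_{k=1}^N\frac{|\eta_k|^2}{\mu_k-z}+O(L^{-2}),
\end{equation}
where
\[
F(z):=\sum_{k=1}^N\frac{z\,c_k\eta_k}{\mu_k(\mu_k-z)}=\frac{z\,W(z)}{\chi(z)}
\]
for a nonzero vector polynomial $W$ of degree at most $N-1$. Similarly
$f=z\,\omega_1/\chi$ with $\omega_1(z):=\omega(z)/z$. Comparing the residues of
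$F$ and $f$ gives $\eta_k/\nu_k=W(\mu_k)/\omega_1(\mu_k)$.

Choose $l$ so that $t:=|W(z_l)|/|\omega_1(z_l)|$ is largest; then $t>0$. Let
$\ell_1,\dots,\ell_N$ be the Lagrange polynomials of $z_1,\dots,z_N$. Both
$\omega_1(z_i)$ and $\ell_i(\mu_k)$ have the sign $(-1)^{N-i}$. Therefore
\[
|W(\mu_k)|\le\sum_{i=1}^N|W(z_i)|\,|\ell_i(\mu_k)|
\le t\sum_{i=1}^N\omega_1(z_i)\ell_i(\mu_k)=t\,\omega_1(\mu_k).
\]
So $|\eta_k|\le t\nu_k$ for all $k\ge1$, whereas $|F(z_l)|=t|f(z_l)|$. The
function $F$ is bounded uniformly in $\eta$, and the sum in
Eq.~\eqref{eq:limit} is at least $1/\mu_N$. At $z=z_l$,
Eqs.~\eqref{eq:fg}, \eqref{eq:ids}, and \eqref{eq:limit} thus yield
\[
\frac{|f_\eta(z)|^2}{g_\eta(z)}\ge z\,\phi(z)g(z)-O(L^{-2}),\qquad
s\le\tau z\bigl(g(z)+zg'(z)\bigr)+O(L^{-2}),
\]
uniformly in $\eta$. By the choice of $\tau$, the first quantity exceeds $s$
once $L$ is larger than a number independent of $V_2$. Then $\sigma<0$, as
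required.
\end{proof}

We arrive at the second main result.

\begin{theorem}\label{th:minimax}
Let $\gamma>1$, $K\ge0$, $n_\Gamma\ge1$, and $N\ge1$. If
$K+Nn_\Gamma\le d<K+(N+1)n_\Gamma$, then
\[
\Bigl(1-\frac1\gamma\Bigr)\varepsilon_N\le\mathcal E_d\le
\frac{\varepsilon_N}{1-\varepsilon_N}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:main}. For the lower bound, apply
Lemma~\ref{lem:all} to the points \eqref{eq:points} and
$z_l=S_q((2l-1)\pi/m)$. By Eq.~\eqref{eq:equi}, $\phi(z_l)=\varepsilon_N$.
Eq.~\eqref{eq:fg} and $\mu_k\ge1$ give $g'/g\le1/(1-z)$, so
$1+zg'/g\le1/(1-z)\le1/(1-1/\gamma)$ on $[0,\Lambda]$.
\end{proof}

Since $\varepsilon_N\sim16q^{2N-1}$ by Eq.~\eqref{eq:nome}, the optimal
worst-case convergence factor per $n_\Gamma$ basis vectors is exactly $q^2$.

\section{Optimisation of the interpolation points}\label{sec:optimisation}

The two bounds of Theorem~\ref{th:minimax} are far apart when $\gamma$ is close
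to $1$. For large $N$, most of this difference is removed by a small shift of
the points, in the manner of the Bernstein--Szeg\H{o} phase correction for
weighted Chebyshev polynomials. In this section $\gamma>1$ is fixed,
$N\to\infty$, and all $O$- and $o$-terms are bounded in terms of $\gamma$ and
$N$ alone.

With $z=\tL S_q(\theta)$ and $\xi_1=0$, the leading term of the relative error
in Theorems~\ref{th:any} and \ref{th:sharp} is
\begin{equation}\label{eq:rho}
\frac{16w^2\beta^2}{1-w^2}=\rho\,b,\qquad\text{where }
\rho(\theta):=\frac{16w^2}{(1+w)^2},\quad w=\dn(\mathsf K\theta/\pi).
\end{equation}
The function $\log\rho$ is even, $2\pi$-periodic, and real analytic. Write
\[
\log\rho(\theta)=\sum_{l\ge0}a_l\cos l\theta,\qquad
\psi(\theta):=\sum_{l\ge1}a_l\frac{1+q^{2l}}{1-q^{2l}}\sin l\theta,\qquad
\Theta(\theta):=\theta+\frac{\psi(\theta)}m.
\]
For large $N$, the map $\Theta$ is an odd increasing diffeomorphism of $\R$
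that fixes $\pi$. The \emph{corrected points} are
$\xi_i=\tL S_q(\theta_{i-1})$, where $\theta_l:=\Theta^{-1}(2\pi l/m)$. Set
\[
\varepsilon_N^*:=64\sqrt{\gamma-1}\;q^{2N-1/2}.
\]

\begin{lemma}\label{lem:phase}
For the corrected points, uniformly in $\theta\in[0,\pi]$,
\[
\rho(\theta)\,b(S_q(\theta))
=\varepsilon_N^*\sin^2\Bigl(\frac{m\Theta(\theta)}2\Bigr)\bigl(1+O(1/N)\bigr).
\]
\end{lemma}

\begin{proof}
Let $J(\theta,t):=\log T_q(\theta-t)-\log|e^{\ii\Theta(\theta)}-e^{\ii\Theta(t)}|^2$.
By Eq.~\eqref{eq:T}, this is a fixed smooth periodic function of $\theta-t$
minus twice the logarithm of
\[
\frac{\sin\frac12(\Theta(\theta)-\Theta(t))}{\sin\frac12(\theta-t)}.
\]
The quotient extends to a smooth function, $2\pi$-periodic in each variable,
which tends to $1$ in $C^2$ as $N\to\infty$. Hence $J$ is bounded in $C^2$
uniformly for large $N$. The trapezoidal rule in the variable $\Theta(t)$ gives
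\[
\sum_{|l|<N}J(\theta,\theta_l)
=\frac1{2\pi}\int_{-\pi}^{\pi}\log T_q(\theta-t)\,\bigl(m+\psi'(t)\bigr)\,dt+O(1/N),
\]
where we used $\int_{-\pi}^\pi\log|e^{\ii\Theta(\theta)}-e^{\ii x}|\,dx=0$.
Taking logarithms in Eq.~\eqref{eq:T} yields the Fourier series
\[
\log T_q(\theta)=\log q-2\sum_{l\ge1}\frac{1-q^{2l}}{1+q^{2l}}\,\frac{\cos l\theta}{l}.
\]
The integral term therefore equals $m\log q+a_0-\log\rho(\theta)$. Moreover,
$\prod_l|e^{\ii\Theta(\theta)}-e^{2\pi\ii l/m}|^2=4\sin^2(m\Theta(\theta)/2)$.
Eq.~\eqref{eq:bprod} now proves the claim with $4e^{a_0}q^m$ in place of
$\varepsilon_N^*$.

To find $a_0$, note that $\rho=16w^2T_q/S_q$. The geometric means of $w^2$,
$T_q$, and $S_q$ over a period are $\kappa'$, $q$, and $\kappa q^{1/2}$, by
$\dn u\,\dn(\mathsf K-u)=\kappa'$ and Eqs.~\eqref{eq:S}--\eqref{eq:T}. As
$\kappa'/\kappa=\sqrt{\gamma-1}$, we get $e^{a_0}=16\sqrt{(\gamma-1)q}$ and
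$4e^{a_0}q^m=\varepsilon_N^*$.
\end{proof}

\begin{theorem}\label{th:asymptotic}
Fix $\gamma>1$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] CPI with the corrected points satisfies
$\sup_{\mathcal F}\err(\mathcal F,V_2)\le(1+o(1))\,\varepsilon_N^*$.
\item[(ii)] CPI with any $N$ distinct points of $[0,\Lambda]$, chosen
independently of the family, satisfies
$\sup_{\mathcal F}\err(\mathcal F,V_2)\ge(1-o(1))\,\varepsilon_N^*$.
\item[(iii)] For all $K\ge0$, $n_\Gamma\ge1$, and $d<K+(N+1)n_\Gamma$, we have
$\mathcal E_d\ge(1-o(1))\,\varepsilon_N^*/(1+r^2)$.
\end{enumerate}
The suprema in (i) and (ii) are over all families, and $r$ is defined in
Eq.~\eqref{eq:eps}.
\end{theorem}

\begin{proof}
Claim (i) follows from Theorem~\ref{th:any}, Eqs.~\eqref{eq:rN} and
\eqref{eq:rho}, and Lemma~\ref{lem:phase}. For the other claims, let
$z_l:=S_q(\Theta^{-1}((2l-1)\pi/m))$ for $l=1,\dots,N$. These points interlace
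with the corrected points as in Lemma~\ref{lem:all}, and
$\rho\,b=(1+o(1))\varepsilon_N^*$ at each of them.

(ii) If the competing points do not include $0$, the supremum is infinite by
Theorem~\ref{th:sharp}. Otherwise let $\hat B=\hat u(-w)/\hat u(w)$ be their
Blaschke product, and let $B=u(-w)/u(w)$, $u(w)=\prod_i(w_i+w)$, be that of the
corrected points. Suppose that $|\hat B|<|B|$ at every $w(z_l)$. Then
$B-\hat B$ alternates in sign at these $N$ points, and it also vanishes at
$w=1$. So its numerator $u(-w)\hat u(w)-\hat u(-w)u(w)$ has $N$ positive zeros.
This is impossible for a nonzero odd polynomial of degree at most $2N-1$. Hence
$|\hat B|\ge|B|$ at some $w(z_l)$. Apply Theorem~\ref{th:sharp} with
$\lambda=z_l$, and use Eqs.~\eqref{eq:rN} and \eqref{eq:rho}.

(iii) The function $b$ is a product of $m$ factors, each of modulus at most $r$
and with uniformly bounded derivative on $[0,\Lambda]$. Hence $b$ and $b'$ are
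$O(mr^m)=o(1)$, and Eq.~\eqref{eq:g} gives
$1+zg'/g=(1+w^2)/(2w^2)+o(1)$. It follows that
\[
\frac{\phi}{1+zg'/g}=\frac{8w^2\,b}{1+w^2}\,(1+o(1))
=\frac{\rho\,b}{1+\bigl(\frac{1-w}{1+w}\bigr)^2}\,(1+o(1)).
\]
Since $0\le(1-w)/(1+w)\le r$, Lemma~\ref{lem:all} completes the proof.
\end{proof}

\section{Computational cost}\label{sec:cost}

Replacing the Chebyshev points by Eq.~\eqref{eq:points} leaves the size of the
precomputation unchanged: it consists of $K$ exterior eigenpairs and
$Nn_\Gamma$ linear solves. By Theorem~\ref{th:main}, a relative tolerance
$\mathit{tol}$ is met by every member of the family as soon as
\[
N\ge\frac12+\frac{\log(16+16/\mathit{tol})}{2\log(1/q)}.
\]
This rule involves only $\gamma$ and $\mathit{tol}$.

Table~\ref{tab:values} evaluates the bounds for $N=3$. The values $\gamma=2.5$
and $\gamma=8$ occur in the examples of \cite{HMO}. The third column must still
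be multiplied by $C_MC(\lambda)\Lambda$ to give Eq.~\eqref{eq:old}, whereas the
last two columns are complete bounds, rounded outwards.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
$\gamma$ & $q$ & $(4\gamma)^3(4(\gamma-1))^{-8}$
& $\varepsilon_3/(1-\varepsilon_3)$ & $(1-1/\gamma)\varepsilon_3$\\
\hline
$1.25$ & $0.0993$ & $125$ & $1.6\cdot10^{-4}$ & $3.0\cdot10^{-5}$\\
$2.5$ & $0.0319$ & $6.0\cdot10^{-4}$ & $5.3\cdot10^{-7}$ & $3.1\cdot10^{-7}$\\
$8$ & $0.0083$ & $8.7\cdot10^{-8}$ & $6.5\cdot10^{-10}$ & $5.6\cdot10^{-10}$
\end{tabular}
\caption{The explicit factor of Eq.~\eqref{eq:old}, and the upper and lower
bounds of Theorem~\ref{th:minimax}.}
\label{tab:values}
\end{table}

\section{Conclusions}

For symmetric positive definite problems, CPI with elliptic points approximates
every eigenvalue in $(0,\Lambda]$ to relative accuracy
$\varepsilon_N/(1-\varepsilon_N)$, where $\varepsilon_N<16q^{2N-1}$. This holds
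for all $\gamma>1$, regardless of the interior system, the mass matrix, and the
spacing of the eigenvalues. No choice of exterior subspace improves the rate
$q^{2N}$ in the worst case, and the best asymptotic constant for points fixed
in advance has been determined.

The lower bounds use specially constructed algebraic problems. A particular
exterior system may admit a much smaller subspace, which is what the SVD
truncation of \cite{HMO} exploits. For subspaces adapted to the exterior
system, the asymptotic worst-case constant has been located only up to the
factor $1+r^2$. This factor is less than $2$ for $\gamma>1$ and less than
$1.03$ for $\gamma\ge2$. The exact constant is left open.

\end{document}
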